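\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assm}{Assumption}
\newtheorem{prop}{Proposition}

\title{One Interval Suffices: A Short Proof of the Error Propagation\\
Bound for Federated Graph Attention Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a graph is divided among clients that may not exchange node features,
the attention scores of a Graph Attention Network (GAT) are hard to compute.
The FedGAT algorithm of Ambekar, Yao, Li and Joe-Wong approximates them by a
polynomial in the first layer, and its main theorem bounds the growth of the
resulting error in later layers. The original proof estimates the scores
first and then analyzes their normalization separately. We give a
self-contained proof in which a single estimate does both. Because the
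attention activation is monotone, the ratios of perturbed to exact scores,
their weighted average, and the number $1$ all lie in one short interval.
The proof uses no lemmas, removes an implicit smallness condition, and
improves the factor $2\epsilon/(1-\epsilon)$ to $\epsilon$. The original
bound on the scores is false for absolute error; we prove it for relative
error, with the same constant. The same interval also gives the optimal
error amplification factor of a GAT layer.
\end{abstract}

\section{Introduction}

A Graph Attention Network (GAT)~\cite{gat} updates each node by averaging
over its neighbours, with weights that depend on the embeddings at both ends
of an edge. In federated training these ends may belong to different
clients. FedGAT~\cite{fedgat} handles such edges by replacing the first-layer
attention scores with polynomials, which clients evaluate from data sent once
before training. Later layers use the exact update, but on inexact inputs.

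The accuracy guarantee of FedGAT therefore rests on its \emph{error
propagation theorem}~\cite[Theorem~5]{fedgat}. Given an error $\delta$ in the
inputs of a layer, it bounds the errors in the scores, in the normalized
coefficients, and in the outputs. Its proof passes through a lemma on the
exponential function, an estimate for the scores, and a separate theorem on
normalization. The last of these turns a score error $\epsilon$ into a
coefficient error $2\epsilon/(1-\epsilon)$. Our goal is to \textit{obtain the
bounds on scores and on coefficients from one and the same estimate.}

Two observations make this possible. First, the error at node $i$ shifts the
attention inputs of all its edges by a common amount $u$, with
$|u|\le\delta$, so all these inputs change by amounts in
$[u-\delta,u+\delta]$. Second, this interval contains $0$, so a monotone
activation keeps the changes inside it, up to scaling by the Lipschitz
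constant. Our \textbf{contributions} are these:

\begin{itemize}
\item We give a \textbf{short proof of the error propagation theorem}
(Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). It depends on no
other result, here or elsewhere, and it gives smaller bounds on the
coefficients and embeddings.
\item We make a \textbf{necessary correction to the statement}. The score
error must be measured relative to the score. The absolute version fails on
a graph with two nodes (Proposition~\ref{prop:abs}).
\item As by-products, we recover the \textbf{first-layer bounds} of FedGAT
(Theorem~\ref{thm:scores}) and find the \textbf{optimal amplification
factor} of a layer (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim}
fixes notation. Section~\ref{sec:analysis} states the results and compares
them with the original ones, and Section~\ref{sec:conclusion} concludes. The
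proofs are in the appendix.

\section{Related Work}\label{sec:related}

\textbf{Polynomial approximation of attention} is analyzed for GATs by
Ambekar et al.~\cite{fedgat} and for transformers by Alman and
Song~\cite{as}. Both bound the score error and then carry it through the
normalization in a further argument. Alman and Song already measure this
error in relative terms. Our last step, a triangle inequality that passes
from coefficients to embeddings, is the one used in~\cite{fedgat}.

\textbf{Softmax perturbation bounds} are best stated in terms of the range of
the changes in the logits. If this range is $t$, each probability changes by
a factor of at most $\exp(t)$, because the ratio of the normalizing sums is
an average of the ratios of the scores. This argument is standard for the
exponential mechanism in differential privacy~\cite{mt,dr,ddr}, where it is
also known that a factor of two is saved when all scores move in the same
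direction~\cite[Lemma~4.3]{dr}. Cohen and Fausti~\cite{cf} prove the sharp
total variation bound $\tanh(t/4)$, and Wu and Xu~\cite[Lemma~1]{wx} give
short proofs of both facts. We reuse the averaging argument. For
Theorem~\ref{thm:sharp} we also use the reduction, found in~\cite{wx}, to the
set on which the probabilities increase. What we add is that in a GAT the
logit changes, which may have both signs, fit together with $0$ in an
interval half as long as the usual bound provides.

\textbf{Stability of graph attention} is studied by Dasoulas et
al.~\cite{dsv}, who normalize the scores to obtain Lipschitz layers, and by
Gany et al.~\cite{gany}, who use the Lipschitz constant of softmax to bound
the effect of edge changes in the Frobenius norm. Brody et al.~\cite{bay}
combine monotonicity of the activation with the additive form of its input to
show that all nodes rank their neighbours in the same order. We apply these
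two structural facts to perturbations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Attention Networks}

Each node $i$ of a finite graph has a feature vector $h_i^{(0)}$ and a
nonempty set of neighbours $\mathcal N_i$, which may include $i$. Layer $l$
has a weight matrix $W$ and attention vectors $a_1,a_2$, whose dependence on
$l$ we suppress. For $j\in\mathcal N_i$ it computes
\begin{gather}
x_{ij}^{(l)}=a_1^TWh_i^{(l-1)}+a_2^TWh_j^{(l-1)},\qquad
e_{ij}^{(l)}=\exp\big(\psi(x_{ij}^{(l)})\big),\label{eq:score}\\
\alpha_{ij}^{(l)}=\frac{e_{ij}^{(l)}}{\sum_{k\in\mathcal N_i}e_{ik}^{(l)}},
\qquad
h_i^{(l)}=\phi\Big(\sum_{j\in\mathcal N_i}\alpha_{ij}^{(l)}Wh_j^{(l-1)}\Big).
\label{eq:update}
\end{gather}
Here $\psi$ and $\phi$ are activations, the $e_{ij}^{(l)}$ are the
\emph{scores}, and the $\alpha_{ij}^{(l)}$ are the \emph{coefficients}. As in
the error analysis of~\cite{fedgat}, we treat one attention head.

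\subsection{The FedGAT Approximation}

Hats denote the quantities computed by FedGAT. The features and parameters
are unchanged. In the first layer $\hat e_{ij}^{(1)}=P(x_{ij}^{(1)})$, where
the polynomial $P$ is a truncated Chebyshev series of $\exp\circ\,\psi$. All
other hatted quantities follow \eqref{eq:score} and \eqref{eq:update}. The
protocol by which clients evaluate the first layer plays no role in the error
bounds.

\section{Analysis of FedGAT}\label{sec:analysis}

Vectors carry the Euclidean norm and matrices the operator norm. We work
under Assumptions~2--4 of~\cite{fedgat}, in the form in which they are used
there.

\begin{assm}[Parameters]\label{as:par}
In every layer, $\|a_1\|,\|a_2\|,\|W\|\le1$.
\end{assm}

\begin{assm}[Embeddings]\label{as:emb}
The exact inputs of every layer satisfy $\|h_j^{(l-1)}\|\le1$.
\end{assm}

\begin{assm}[Activations]\label{as:act}
The activations $\psi$ and $\phi$ are monotone and Lipschitz, with constants
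$\kappa_\psi,\kappa_\phi>0$.
\end{assm}

In~\cite{fedgat}, Assumption~\ref{as:emb} is worded for node features and
applied to hidden embeddings in the proof. The second form follows from the
first if $\phi(0)=0$ and $\kappa_\phi\le1$, as for ReLU and ELU. We need no
bound on the norms of the approximate embeddings.

\subsection{Approximation Error Bounds}

We begin with the case in which the score error is given, as it is in the
first layer.

\begin{thm}[Error from approximate scores]\label{thm:scores}
Fix a layer $l\ge1$, a node $i$ and $0\le\rho<1$. Suppose that
$|\hat e_{ij}^{(l)}-e_{ij}^{(l)}|\le\rho\,e_{ij}^{(l)}$ and
$\|\hat h_j^{(l-1)}-h_j^{(l-1)}\|\le\delta$ for all $j\in\mathcal N_i$. Then
\[
|\hat\alpha_{ij}^{(l)}-\alpha_{ij}^{(l)}|
\le\frac{2\rho}{1-\rho}\,\alpha_{ij}^{(l)},\qquad
\|\hat h_i^{(l)}-h_i^{(l)}\|
\le\kappa_\phi\Big(\frac{2\rho}{1-\rho}+\delta\Big).
\]
\end{thm}

For $l=1$ and $\delta=0$, these are Theorems~3 and~4 of~\cite{fedgat}, stated
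for relative error. The main theorem comes next. Its proof does not use
Theorem~\ref{thm:scores}.

\begin{thm}[Error propagation]\label{thm:main}
Let $l\ge2$, and suppose that $\|\hat h_j^{(l-1)}-h_j^{(l-1)}\|\le\delta$ for
all nodes $j$, where $\delta\le\log(c)/(2\kappa_\psi)$. Put
$\epsilon=2c\kappa_\psi\delta$. Then, for all $i$ and all $j\in\mathcal N_i$,
\begin{align}
|\hat e_{ij}^{(l)}-e_{ij}^{(l)}|&\le\epsilon\,e_{ij}^{(l)},\label{eq:m1}\\
|\hat\alpha_{ij}^{(l)}-\alpha_{ij}^{(l)}|&\le\epsilon\,\alpha_{ij}^{(l)},
\label{eq:m2}\\
\|\hat h_i^{(l)}-h_i^{(l)}\|&\le\kappa_\phi(\epsilon+\delta).\label{eq:m3}
\end{align}
\end{thm}

Thus the coefficients obey the same relative bound as the scores. A few more
lines give the best linear bound on the embeddings.

\begin{thm}[Optimal amplification factor]\label{thm:sharp}
Let $l\ge2$ and $\delta\ge0$. If $\|\hat h_j^{(l-1)}-h_j^{(l-1)}\|\le\delta$
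for all nodes $j$, then, for all $i$,
\[
\|\hat h_i^{(l)}-h_i^{(l)}\|\le\kappa_\phi(1+\kappa_\psi)\,\delta .
\]
This holds for arbitrary perturbed inputs, and in that generality the factor
$\kappa_\phi(1+\kappa_\psi)$ cannot be reduced.
\end{thm}

By Theorems~\ref{thm:scores} and~\ref{thm:sharp}, a relative error $\rho<1$
in the first-layer scores leads, after $L$ layers, to
\[
\|\hat h_i^{(L)}-h_i^{(L)}\|
\le\kappa_\phi^{L}(1+\kappa_\psi)^{L-1}\frac{2\rho}{1-\rho}.
\]
The intermediate errors need not be small for this to hold.

\subsection{Comparison with the Original Theorem}

Under the hypotheses of Theorem~\ref{thm:main}, Theorem~5 of~\cite{fedgat}
asserts that
\begin{align}
|\hat e_{ij}^{(l)}-e_{ij}^{(l)}|&\le2c\kappa_\psi\delta,\tag{O1}\label{o1}\\
|\hat\alpha_{ij}^{(l)}-\alpha_{ij}^{(l)}|
&\le\frac{2\epsilon}{1-\epsilon}\,\alpha_{ij}^{(l)},\tag{O2}\label{o2}\\
\|\hat h_i^{(l)}-h_i^{(l)}\|
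&\le\kappa_\phi\Big(\frac{2\epsilon}{1-\epsilon}+\delta\Big),
\tag{O3}\label{o3}
\end{align}
with $\epsilon<1$ understood. The proof there takes
$\epsilon=2c\kappa_\psi\delta$, while the statement uses $\epsilon$ for the
absolute score error. We cover both readings.

\begin{itemize}
\item If $\epsilon=2c\kappa_\psi\delta$, then \eqref{eq:m2} and \eqref{eq:m3}
imply \eqref{o2} and \eqref{o3}, since $\epsilon\le2\epsilon/(1-\epsilon)$.
\item If $\epsilon$ is the largest absolute score error, then
Theorem~\ref{thm:scores} with $\rho=\epsilon$ gives \eqref{o2} and \eqref{o3}
whenever all exact scores are at least $1$. The original proof relies on this
lower bound, which holds for ReLU but can fail for LeakyReLU. If $\epsilon$
is the largest relative score error, no lower bound is needed.
\end{itemize}

Inequality \eqref{eq:m1} differs from \eqref{o1} by the factor
$e_{ij}^{(l)}$, which is at most $\exp(\psi(0)+2\kappa_\psi)$. This factor
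appears in the original calculation and is then dropped. Neither it nor the
lower bound in the second reading can simply be omitted.

\begin{prop}[Failure for absolute error]\label{prop:abs}
There is a two-layer network on two nodes, with ReLU activations and
satisfying Assumptions~\ref{as:par}--\ref{as:act}, for which \eqref{o1}
fails. After a suitable constant is subtracted from $\psi$, inequality
\eqref{o2} fails for this network if $\epsilon$ is the largest absolute score
error.
\end{prop}

\noindent\textbf{What is simpler.} One can already shorten the original proof
with the softmax arguments of Section~\ref{sec:related}, starting from the
fact that every logit changes by at most $t=2\kappa_\psi\delta$. That route
still needs two estimates. The relative score error is at most $\exp(t)-1$,
which is compared with $\epsilon$. The relative coefficient error is at most
$\exp(2t)-1$, which is compared with $2\epsilon/(1-\epsilon)$ under the
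condition $\epsilon<1$. Going through relative errors as in~\cite{as} likewise
takes a separate estimate for the normalization. In our proof, \eqref{eq:m1}
and \eqref{eq:m2} are two instances of the single inequality
\eqref{eq:quot} below. The second estimate and the condition $\epsilon<1$
both disappear.

\section{Conclusion}\label{sec:conclusion}

Once its score bound is stated for relative error, the error propagation
theorem for FedGAT follows from one interval containing all score ratios,
together with the triangle inequality. We close with two directions that this
argument leaves open.

\textbf{Other attention mechanisms:} The interval comes from the fact that a
node contributes the same scalar to all its edges. This is no longer so in
GATv2~\cite{bay}, where the optimal factor may differ.

\textbf{Sharpness in depth:} Theorem~\ref{thm:sharp} is optimal for one
layer. We have not shown that a network can attain this factor in many
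consecutive layers.

\appendix

\section{Proof of the Error Propagation Theorem}\label{app:main}

We fix the layer $l$ and the node $i$, and write $x_j,e_j,\alpha_j$ for
$x_{ij}^{(l)},e_{ij}^{(l)},\alpha_{ij}^{(l)}$ and $h_j$ for $h_j^{(l-1)}$,
and likewise with hats. Sums run over $\mathcal N_i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $\psi$ nondecreasing, since replacing $\psi(x),a_1,a_2$ by
$\psi(-x),-a_1,-a_2$ changes no score. Put $u=a_1^TW(\hat h_i-h_i)$. Then
\[
|u|\le\delta,\qquad |\hat x_j-x_j-u|=|a_2^TW(\hat h_j-h_j)|\le\delta,
\]
so $[u-\delta,u+\delta]$ contains both $0$ and $\hat x_j-x_j$. By
Assumption~\ref{as:act}, $\psi(\hat x_j)-\psi(x_j)$ lies between $0$ and
$\kappa_\psi(\hat x_j-x_j)$. Hence the interval
\[
J=\big[\exp(\kappa_\psi(u-\delta)),\ \exp(\kappa_\psi(u+\delta))\big]
\]
contains $1$ and every ratio $r_j=\hat e_j/e_j$, and so also their average
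$\bar r=\sum_k\alpha_kr_k=\sum_k\hat e_k\big/\sum_ke_k$.

Since $\exp$ has slope at most $c$ on $[0,2\kappa_\psi\delta]$, all
$v,w\in J$ satisfy
\begin{equation}\label{eq:quot}
\Big|\frac vw-1\Big|\le\frac{\max J-\min J}{\min J}
=\exp(2\kappa_\psi\delta)-1\le\epsilon .
\end{equation}
As $\hat e_j/e_j=r_j/1$ and $\hat\alpha_j/\alpha_j=r_j/\bar r$, this proves
both \eqref{eq:m1} and \eqref{eq:m2}. Finally, $\alpha$ and $\hat\alpha$ are
probability vectors and $\|W\|,\|h_j\|\le1$, so
\begin{equation}\label{eq:tri}
\|\hat h_i^{(l)}-h_i^{(l)}\|
\le\kappa_\phi\Big\|\sum_j(\hat\alpha_j-\alpha_j)h_j
+\sum_j\hat\alpha_j(\hat h_j-h_j)\Big\|
\le\kappa_\phi\Big(\sum_j|\hat\alpha_j-\alpha_j|+\delta\Big).
\end{equation}
The last sum is at most $\epsilon$ by \eqref{eq:m2}, which gives
\eqref{eq:m3}.
\end{proof}

\section{Proofs of the Further Results}

We keep the notation of Appendix~\ref{app:main}.

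\begin{proof}[Proof of Theorem~\ref{thm:scores}]
Every $r_j$ lies in $[1-\rho,1+\rho]$, and so does $\bar r$. Hence the
$\hat\alpha_j$ are positive, and
$|\hat\alpha_j/\alpha_j-1|=|r_j-\bar r|/\bar r\le2\rho/(1-\rho)$. Now apply
\eqref{eq:tri}, which holds for any positive scores.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:tri}, the upper bound follows from
$\sum_j|\hat\alpha_j-\alpha_j|\le\kappa_\psi\delta$. To prove this, assume
$\hat\alpha\ne\alpha$ and let
\[
S=\{j:\hat\alpha_j>\alpha_j\},\qquad
p=\sum_{j\in S}\alpha_j,\qquad q=\sum_{j\in S}\hat\alpha_j,
\]
so that $0<p<q<1$. The $\alpha$-weighted averages of the $r_j$ over $S$ and
over its complement are $\bar rq/p$ and $\bar r(1-q)/(1-p)$. Both lie in $J$,
whose construction placed no restriction on $\delta$. Their quotient is
therefore at most $\exp(2\kappa_\psi\delta)$, and
\[
2\sum_j|\hat\alpha_j-\alpha_j|=4(q-p)\le\int_p^q\frac{ds}{s(1-s)}
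=\log\frac{q(1-p)}{p(1-q)}\le2\kappa_\psi\delta .
\]

For optimality, take $\mathcal N_1=\{1,2\}$ and $\mathcal N_2=\{1\}$, scalar
parameters $W=a_1=a_2=1$, and activations $\psi(x)=\kappa_\psi\max(x,0)$ and
$\phi(x)=\kappa_\phi x$. For $0<\delta\le\frac12$, let
\[
h_1=-(1-\delta),\qquad h_2=1-\delta,\qquad \hat h_j=h_j+\delta .
\]
At node $1$ the exact scores are $(1,1)$ and the perturbed scores are
$(1,\exp(2\kappa_\psi\delta))$. The two outputs are $0$ and
$\kappa_\phi\big(\delta+(1-\delta)\tanh(\kappa_\psi\delta)\big)$. Their
distance divided by $\delta$ tends to $\kappa_\phi(1+\kappa_\psi)$ as
$\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
Take $\mathcal N_1=\{1,2\}$ and $\mathcal N_2=\{1\}$, scalar embeddings,
$W=1$ and $\phi=\psi=\mathrm{ReLU}$. Let $(a_1,a_2)$ be $(0,1)$ in the first
layer and $(1,1)$ in the second. Let $P$ be any polynomial that is positive
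on $[\frac12,1]$; every approximation of $\exp\circ\,\psi$ with error less
than $1$ there qualifies. A polynomial cannot equal an exponential on an
interval, so some $z\in[\frac12,1)$ has $P(z)/P(1)\ne\exp(z-1)$. Give nodes
$1$ and $2$ the features $1$ and $z$.

After the first layer, node $2$ has embedding $1$ in both networks. Node $1$
has embedding $(1+wz)/(1+w)$, with $w=\exp(z-1)$ in the exact network and
$w=P(z)/P(1)$ in FedGAT. These are distinct numbers
$y,\hat y\in(\frac12,1)$. The hypotheses of Theorem~\ref{thm:main} thus hold
for $l=2$, with $\delta=|\hat y-y|\in(0,\frac12)$ and
$c=\exp(2\delta)<\exp(1)$. By the mean value theorem,
\[
|\hat e_{11}^{(2)}-e_{11}^{(2)}|=|\exp(2\hat y)-\exp(2y)|
>2\delta\exp(1)>2c\kappa_\psi\delta ,
\]
so \eqref{o1} fails.

Next, $\alpha_{11}^{(2)}=1/(1+\exp(1-y))$ differs from
$\hat\alpha_{11}^{(2)}=1/(1+\exp(1-\hat y))$. Replace $\psi$ by $\psi-M$. By
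linearity, the truncated Chebyshev series $P$ becomes $\exp(-M)P$. All scores
are multiplied by $\exp(-M)$, while all coefficients and embeddings stay the
same. As $M\to\infty$, the largest absolute score error tends to $0$. The
right side of \eqref{o2} then tends to $0$, while its left side is a fixed
positive number.
\end{proof}

\end{document}
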